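# Nearly instance-optimal Langevin Monte Carlo in fixed dimension via landscape modification

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H:\mathbb R^d\to\mathbb R$, $d\ge2$, have an $L$-Lipschitz gradient and a global minimizer in a known ball $\mathbb B$ of radius $R$. We study, landscape by landscape, how many evaluations of $H$ and $\nabla H$ are needed to sample from $\pi_\beta\propto e^{-\beta H}$ on $\mathbb B$ when $\beta LR^2\ge d$. The answer is governed by the suitably normalized partition function $\mathcal N$ of the modified landscape $\frac d2\log(H-c)$, where the threshold $c$ lies below $\min H$ by an explicit entropic correction.

A Metropolis-adjusted Langevin algorithm with restarts, which runs on this landscape and sets $c$ from its running minimum, samples with $C^d\mathcal N$ evaluations up to logarithmic factors. It needs no assumption on critical points or energy barriers, and no knowledge of $\min H$. Conversely, if $\nabla H$ is $(1-\gamma)L$-Lipschitz, every algorithm that is correct on the whole class needs $(\gamma/C)^d\mathcal N$ evaluations on this particular $H$, up to one logarithm. Analogous bounds hold for global optimization, where we also show that no algorithm can avoid a loss exponential in $d$.

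## 1. Introduction

Two basic tasks attached to a non-convex function $H$ are to find a point whose value is close to $H^*=\min H$, and to draw from the Gibbs distribution proportional to $e^{-\beta H}$ at a large inverse temperature $\beta$. This paper asks how close a Langevin algorithm can come, on each individual landscape, to the best algorithm of any kind.

The standard Langevin Monte Carlo (LMC) iteration is
$$X_{k+1}=X_k-\eta\nabla H(X_k)+\sqrt{2\eta/\beta}\,\xi_k,$$
with step size $\eta$ and independent standard Gaussian vectors $\xi_k$. When $H$ has several wells, the underlying diffusion must climb an energy barrier $M$, and its relaxation time grows like $e^{\beta M}$ (Menz and Schlichting, 2014). General non-asymptotic guarantees are likewise exponential in $\beta$ (Raginsky et al., 2017).

One remedy is to vary the temperature. For fixed non-degenerate multi-well landscapes, bounds polynomial in $\beta$ have recently been proved for sequential Monte Carlo (Han et al., 2025), annealed importance sampling (Agarwal et al., 2026) and tempering (Son, 2026).

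Another remedy is to replace $H$ by an increasing function of $H$ (Hesselbo and Stinchcombe, 1995; Fang et al., 1997; Catoni, 1998). Our starting point is the proposal of Choi and Wang (2023) to run LMC on
$$H^*+\int_{H^*}^{H(x)}\frac{du}{1+\beta f(u-c)},\tag{1.1}$$
with $f(u)$ a smoothed version of $\max\{u,0\}$. They consider Morse functions with a unique global minimum, and place the threshold $c$ between the two lowest local minimum values. They also assume that $1/(H-c)$ is integrable at infinity. A function with Lipschitz gradient grows at most quadratically, so this assumption confines their analysis to $d=1$. Three questions remain. What does landscape modification cost on an arbitrary smooth landscape? How should $c$ be chosen when $H^*$ is unknown? Could a different algorithm do much better?

The last question has mostly been studied in the worst case. Holzmüller and Bach (2023) obtain sampling rates over smoothness classes. He and Zhang (2025) show that, under a second moment bound $m_2$, the worst-case cost of accuracy $\delta$ has the form $(\beta Lm_2/(d\delta))^{\Theta(d)}$.

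Bounds for individual landscapes are known for optimization by tree search. Hansen et al. (1991) in dimension one, and Bachoc et al. (2021) in general, relate the cost of certified Lipschitz optimization to $\int(H-H^*+\varepsilon)^{-d}dx$. Munos (2011) gives upper bounds in the same spirit under more general smoothness. Tree search has also been used for sampling (Maddison et al., 2014). However, we know of no instance-wise characterization of the cost of smooth non-log-concave sampling, and of no guarantee of this type for a Langevin chain.

### 1.1 Our contributions

We take the linear function $f(u)=2u/d$ in (1.1) and move the threshold *below* $H^*$. After multiplication by $\beta$, and up to an additive constant and a shift of $c$, the modified landscape becomes
$$G_c(x)=\frac d2\log\big(H(x)-c\big).$$
LMC on $G_c$ at unit temperature, with a step size proportional to $H-c$, proposes the move
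$$y=x-\frac h{4L}\nabla H(x)+\sqrt{\frac{h\,(H(x)-c)}{dL}}\;\xi,\qquad h\in(0,1].\tag{1.2}$$
For $c=H^*-\varepsilon$, we normalize the partition function of $G_c$ as
$$\mathcal N(\varepsilon)=\frac1{\omega_d}\int_{\mathbb B}\left(\frac L{H(x)-H^*+\varepsilon}\right)^{d/2}dx,\tag{1.3}$$
where $\omega_d$ is the volume of the unit ball.

The exponent $d/2$ has a geometric meaning. An $L$-smooth function needs a distance of order $\sqrt{(H(x)-c)/L}$ to descend from $H(x)$ to the bottom of a well at level $c$. Thus $\mathcal N$ counts the places where such a well could be hidden, and $e^{-G_c}$ gives all these places comparable mass.

Our results hold for $d\ge2$ and $L$-smooth $H$ with a global minimizer in $\mathbb B$. Those on sampling also assume $\kappa:=\beta LR^2/d\ge1$.

- **A guarantee without energy barriers.** With a Metropolis correction and restarts, the iteration (1.2) samples from $\pi_\beta$ using $C^d\mathcal N(\varepsilon_\beta)$ queries, up to logarithms (Theorem 1). The scale $\varepsilon_\beta$ is defined in (3.1). The same iteration finds an $\varepsilon$-minimizer with $C^d\mathcal N(\varepsilon)$ queries, up to logarithms (Theorem 3). The threshold is learned during the run.

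- **A lower bound on each landscape.** If $H$ is $(1-\gamma)L$-smooth, every algorithm that is correct on the whole $L$-smooth class pays the same cost on $H$, up to $(C/\gamma)^d$ and logarithms (Theorem 4). In this sense, sampling at inverse temperature $\beta$ is as hard as optimizing to accuracy $\varepsilon_\beta$, one landscape at a time. For optimization, some loss exponential in $d$ is unavoidable (Proposition 5).

- **Explicit rates.** For a fixed landscape with non-degenerate global minima, the sampling cost is $\log^3\beta$ up to iterated logarithms. The worst-case cost is $\big(\Theta(\kappa/(1+\log\kappa))\big)^{d/2}$, up to logarithmic factors whose exponents do not depend on $d$.

For optimization, the query bound is of the type already achieved by tree search. What is new there is that a local Markov chain, which stores no map of the landscape, attains it.

Several ingredients have precedents. Choi (2020) tunes the threshold by the running minimum, and the exponent $d/2$ appears as a critical value in Engquist et al. (2023). Restarts at a state-dependent rate are studied by Wang et al. (2021), and rejection of regeneration cycles by Asmussen et al. (1992). The lower bound hides a small well, as in Nemirovski and Yudin (1983) and Bachoc et al. (2021). The main new estimate is a weighted Poincaré inequality for the modified chain that holds on every landscape in the class (Lemma A.2).

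## 2. Preliminaries

Throughout, $d\ge2$, $B(x,r)$ is the closed ball with centre $x$ and radius $r$, and $\mathbb B=B(0,R)$.

**Assumption 2.1** (Smoothness and localization). The function $H$ belongs to the class $\mathcal F_L$ of differentiable functions on $\mathbb R^d$ that have an $L$-Lipschitz gradient and attain their infimum $H^*$ at some point $x^*\in\mathbb B$.

The sampling target is
$$\pi_\beta(dx)=Z^{-1}e^{-\beta H(x)}\mathbf 1_{\mathbb B}(x)\,dx,\qquad Z=\int_{\mathbb B}e^{-\beta H}dx.$$
If the Gibbs distribution on $\mathbb R^d$ exists, its total variation distance to $\pi_\beta$ is its mass outside $\mathbb B$.

**Definition 2.2** (Valid algorithms). A query at $x\in\mathbb R^d$ returns $H(x)$ and $\nabla H(x)$. Algorithms may be adaptive and randomized, and they decide when to stop. An algorithm is a *valid sampler* if, for every $H\in\mathcal F_L$, its output law is within total variation distance $1/3$ of $\pi_\beta$. It is a *valid $\varepsilon$-optimizer* if, for every $H\in\mathcal F_L$, its output $x$ satisfies $H(x)\le H^*+\varepsilon$ with probability at least $2/3$.

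Next we define the modified dynamics. Let $0<\varepsilon\le LR^2$ and $c\ge H^*-\varepsilon$, and put
$$\rho(x)=\sqrt{\frac{\max\{H(x)-c,\ \varepsilon/2\}}L},\qquad m(dx)=\frac{\mathbf 1_{\mathbb B}(x)\,dx}{\omega_d\,\rho(x)^d}.$$
We call the pair $(c,\varepsilon)$ *tuned* if $\varepsilon/2\le H^*-c\le\varepsilon$. In that case $m$ is proportional to $e^{-G_c}$ on $\mathbb B$, and $m(\mathbb B)=\mathcal N(H^*-c)$. The maximum in $\rho$ only keeps the algorithm well defined when the pair is not tuned. We write $m(x)$ for the density of $m$.

**Definition 2.3** (Modified LMC). From $x\in\mathbb B$, propose
$$y=x-\frac h{4L}\nabla H(x)+\sqrt{h/d}\;\rho(x)\,\xi,\qquad\xi\sim N(0,I),$$
and let $q(x,y)$ be the density of this proposal. Accept it with probability $\min\{1,\ m(y)q(y,x)/(m(x)q(x,y))\}$. The resulting kernel $P$ is reversible with respect to $m$, and its Dirichlet form is
$$\mathcal E(f)=\frac12\iint\big(f(x)-f(y)\big)^2\min\{m(x)q(x,y),\,m(y)q(y,x)\}\,dx\,dy.$$

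**Definition 2.4** (Tour). Let $U$ be the uniform distribution on $\mathbb B$. Set $\theta=2^{-d-1}$ and $p(x)=\theta\rho(x)^d/R^d$. A *tour* starts at $Y_0\sim U$. From $Y_k$ it stops with probability $p(Y_k)$, makes a step of $P$ with probability $1/2$, and otherwise stays in place. We denote its states by $Y_0,\dots,Y_\tau$. It uses at most $\tau+1$ queries.

The following elementary facts are used repeatedly. The first shows in particular that $p\le1/2$.

**Proposition 2.5.** Under Assumption 2.1:

1. $H(x)\le H^*+\frac L2|x-x^*|^2$ for all $x$, and $\rho\le\sqrt3R$ on $\mathbb B$.
2. If $(c,\varepsilon)$ is tuned, then $|\nabla H|\le\sqrt2L\rho$ and $\rho$ is $1$-Lipschitz.
3. For $x\in\mathbb B$ and $r\le2R$, the set $\mathbb B\cap B(x,r)$ contains a ball of radius $r/2$.

*Proof.* The first claim follows from $\nabla H(x^*)=0$ and $H^*-c\le LR^2$. For the second, a gradient step gives the standard bound $|\nabla H|^2\le2L(H-H^*)$, and $\nabla\rho=\nabla H/(2L\rho)$. For the third, take the ball $x+\frac r{2R}(\mathbb B-x)$. ∎

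## 3. Main results

The algorithm approaches $H^*$ from below, halving the distance at each stage. Its inputs are $L$, $R$, a step parameter $h\in(0,1]$, an error tolerance $\delta\in(0,1/3]$, and either $\beta$ for sampling or $\varepsilon$ for optimization. Set
$$J=\lceil\log_2\kappa\rceil\ \text{ for sampling},\qquad J=\lceil\log_2(LR^2/\varepsilon)\rceil\ \text{ for optimization},$$
$$\ell=J+2,\qquad\Lambda=\log(6\ell/\delta),\qquad K=(9C_0)^d/h,$$
where $C_0\ge1$ is the universal constant of Lemma A.3. Let $n_1=\lceil256K\ell\rceil$, and let $n_2$ be the smallest odd integer not less than $8\Lambda$.

**Algorithm.** Query the origin. For $j=0,1,\dots,J$, perform the following stage.

1. Let $\widehat H$ be the smallest value queried so far. Put $\varepsilon_j=2^{-j}LR^2$ and $c_j=\widehat H-\varepsilon_j$.
2. Run $n_2$ groups of $n_1$ independent tours with the pair $(c_j,\varepsilon_j)$.
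3. (Sampling only.) Give each tour the weight $W=\sum_{k\le\tau}w(Y_k)$, where $w=\omega_d\rho^de^{-\beta H}$. Let $\widehat Z$ be the median of the $n_2$ group averages of $\theta W$, and put
$$B_j=9^{-d}e^{-\beta c_j}\,\omega_d(\varepsilon_j/L)^{d/2}.$$
Leave the loop if $\widehat Z\ge B_j/2$ or $j=J$.

For optimization, return the best point queried.

For sampling, keep the last pair $(c_j,\varepsilon_j)$ and put $\overline W=\Lambda K\ell\,(B_j+2\widehat Z)$. Run fresh tours, accepting each with probability $\min\{1,W/\overline W\}$. From the first accepted tour, return $Y_k$ with probability $w(Y_k)/W$.

The returned state can be selected online, so the algorithm stores only $O(d+\Lambda)$ real numbers.

### 3.1 Some commonly used notations

The letter $C$ denotes universal constants whose value may change from line to line. We have not optimized them. We write $D_{TV}$ for total variation distance and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(m)$. Appendix B collects the main symbols.

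The scale that governs sampling is defined by
$$v_\beta=\omega_d\Big(\frac d{\beta L}\Big)^{d/2},\qquad S_\beta=\log\frac{Ze^{\beta H^*}}{v_\beta},\qquad\varepsilon_\beta=\frac{d+\max\{S_\beta,0\}}\beta.\tag{3.1}$$
Here $v_\beta$ is comparable, up to $C^d$, to the volume occupied by a Gibbs distribution in the narrowest possible well. So $S_\beta$ is an entropy, the logarithm of the number of such volumes that $\pi_\beta$ occupies. A narrow well must descend about $\varepsilon_\beta$ below $H^*$ to outweigh the rest of the landscape.

Since $S_\beta\le\frac d2\log\kappa$, we have $d/\beta\le\varepsilon_\beta\le LR^2$ whenever $\kappa\ge1$. Also, $\mathcal N$ is decreasing and satisfies
$$\mathcal N(\varepsilon/a)\le a^{d/2}\,\mathcal N(\varepsilon)\qquad(a\ge1).\tag{3.2}$$

### 3.2 Total variation guarantee for sampling from $\pi_\beta$

**Theorem 1.** Let $H\in\mathcal F_L$ and $\kappa\ge1$. The sampling algorithm halts almost surely, and the law $\nu$ of its output satisfies $D_{TV}(\nu,\pi_\beta)\le\delta$. With probability at least $1-\delta$, it makes at most
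$$\frac{C^d}h\,\mathcal N(\varepsilon_\beta)\;\ell\Lambda(\ell+\Lambda)$$
queries.

The proof is in Section A.3. The bound depends on $H$ only through the volumes of its sublevel sets. The way these sets are connected, and hence the energy barrier, plays no role. The next result evaluates the bound in three regimes.

**Corollary 2.** Let $H\in\mathcal F_L$ and $\kappa\ge1$.

1. Suppose that $H(x)-H^*\ge\min\{\Delta,\ \frac\mu2\min_{i\le k}|x-x_i|^2\}$ on $\mathbb B$, for some $x_1,\dots,x_k\in\mathbb B$, $\Delta>0$ and $0<\mu\le L$. Then
$$\mathcal N(\varepsilon_\beta)\le\Big(\frac{LR^2}\Delta\Big)^{d/2}+k\Big(\frac{2L}\mu\Big)^{d/2}(1+d\ell).$$

2. Suppose that the volume of $\{x\in\mathbb B:H(x)\le H^*+t\}$ is of order $t^\alpha$ as $t\downarrow0$, with $0\le\alpha<d/2$. Then $\mathcal N(\varepsilon_\beta)$ is of order $(\beta/\log\beta)^{d/2-\alpha}$ as $\beta\to\infty$, with constants depending on $H,L,R,d$.

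3. In all cases,
$$\mathcal N(\varepsilon_\beta)\le2\left(\frac\kappa{1+\frac14\log\kappa}\right)^{d/2}.$$
For $H\equiv0$, we have $\mathcal N(\varepsilon_\beta)=\big(\kappa/(1+\frac12\log\kappa)\big)^{d/2}$.

The first case covers every Morse function in $\mathcal F_L$, with any number of global minima. For fixed $H$, $h$ and $\delta$, it gives $O(\log^3\beta\,\log\log\beta)$ queries.

### 3.3 Convergence towards the global minimum

**Theorem 3.** Let $H\in\mathcal F_L$ and $0<\varepsilon\le LR^2$. With probability at least $1-\delta$, the optimization algorithm returns $x$ with $H(x)\le H^*+\varepsilon$ after at most
$$\frac{C^d}h\,\mathcal N(\varepsilon)\;\ell^2\Lambda$$
queries.

### 3.4 Lower bounds on each landscape

Theorems 1 and 3 show that our algorithms are valid. The next result compares them with all valid algorithms, including those designed with one particular $H$ in mind.

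**Theorem 4.** Let $\gamma\in(0,1]$ and $H\in\mathcal F_{(1-\gamma)L}$. Consider either a valid $\varepsilon$-optimizer with $0<\varepsilon\le LR^2$, or a valid sampler with $\kappa\ge1$. In the second case put $\varepsilon=\varepsilon_\beta$. When run on $H$, the algorithm makes at least
$$\left\lfloor\Big(\frac\gamma{180}\Big)^d\,\frac{\mathcal N(\varepsilon)}{4\ell}\right\rfloor$$
queries with probability at least $1/2$. This remains true if a query also returns all existing higher derivatives.

A slack such as $\gamma$ also appears in the lower bound of Bachoc et al. (2021). Combining Theorem 4 for $H\equiv0$ with Theorem 1 and Corollary 2(3) gives the worst-case rate announced in Section 1.1.

Validity on all of $\mathcal F_L$ is essential. An algorithm that is promised convexity or an isoperimetric inequality can be much faster.

The upper and lower bounds differ by a factor exponential in $d$. For optimization, such a factor cannot be removed by any method.

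**Proposition 5.** Let $L=4$, $R=\sqrt2$ and $\varepsilon=1$, and let $d$ be sufficiently large. For every valid $\varepsilon$-optimizer there is an $H\in\mathcal F_{L/2}$ on which it makes more than $\lfloor1.412^d\rfloor$ queries with probability at least $1/2$, while another valid $\varepsilon$-optimizer makes only $\lceil1.411^d\rceil+1$ queries on $H$.

We do not know whether the logarithmic factors in Theorems 1 and 3 are needed, or whether the Metropolis correction can be dropped.

## Appendix A. Proofs of the main results

In Sections A.1 and A.2, the pair $(c,\varepsilon)$ is tuned and $\ell\ge2+\log_2(LR^2/\varepsilon)$. A *weight* is a bounded measurable function $w\ge0$ on $\mathbb B$. For a weight $w$, we write $b$ for an upper bound on $w$ and put $z=\int w\,dm$.

### A.1 A weighted Poincaré inequality on the modified landscape

We first bound the Dirichlet form from below by an average of local oscillations. Put
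$$r(x)=\tfrac12\sqrt h\,\rho(x),\qquad\Delta_f(x)=\frac1{\omega_dr(x)^d}\int_{\mathbb B\cap B(x,r(x))}\big(f(y)-f(x)\big)^2dy.$$

**Lemma A.1.** For all $f\in L^2(m)$, we have $\int\Delta_f\,dm\le C^d\,\mathcal E(f)$.

*Proof.* Let $x,y\in\mathbb B$ with $|x-y|\le r(x)$. By Proposition 2.5, $\rho(y)/\rho(x)\in[1/2,3/2]$, and the drift of the proposal at any point has length at most $\sqrt h\,\rho/2$. Hence $y$ is within $\sqrt h\,\rho(x)$ of the mean of $q(x,\cdot)$, and $x$ is within $\frac32\sqrt h\,\rho(y)$ of the mean of $q(y,\cdot)$. Both Gaussian exponents are therefore at most $9d/8$ in absolute value.

The unit ball contains a cube of side $2/\sqrt d$, so $(d/2\pi)^{d/2}\ge(2/\pi)^{d/2}/\omega_d$. It follows that
$$\min\{m(x)q(x,y),\,m(y)q(y,x)\}\ge C^{-d}\,\frac{m(x)}{\omega_dr(x)^d}.$$
Integrating against $(f(x)-f(y))^2$ proves the claim. ∎

**Lemma A.2** (Weighted Poincaré inequality). For every $f\in L^2(m)$ there is a number $\bar f$ such that, for every weight $w$,
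$$\int w\,(f-\bar f)^2\,dm\le\frac{C^d}h\,(b+\ell z)\,\mathcal E(f).$$

Taking $w=1$ shows that the spectral gap of $P$ is at least $h/(C^d\ell\,m(\mathbb B))$, since $m(\mathbb B)\ge3^{-d/2}$.

*Proof.* The proof has three steps. The last is a weighted form of the classical potential estimate on convex domains (Gilbarg and Trudinger, 1983, Lemma 7.16).

*Step 1: smoothing.* Define
$$k(x,y)=\big(r(x)-|x-y|\big)_+,\qquad I(x)=\int_{\mathbb B}k(x,y)\,dy,\qquad\varphi(x)=\frac1{I(x)}\int_{\mathbb B}k(x,y)f(y)\,dy.$$
Proposition 2.5(3) gives $I(x)\ge\frac12r(x)\,\omega_d\,(r(x)/4)^d$. By Jensen's inequality, $(\varphi-f)^2\le2\cdot4^d\Delta_f$.

The kernel $k$ is $2$-Lipschitz in $x$, so $\varphi$ is Lipschitz on $\mathbb B$. Almost everywhere,
$$\nabla\varphi(x)=\frac1{I(x)}\int_{\mathbb B}\nabla_xk(x,y)\,\big(f(y)-\varphi(x)\big)\,dy.$$
The integrand vanishes outside $B(x,r(x))$. Writing $f(y)-\varphi(x)=(f(y)-f(x))+(f(x)-\varphi(x))$ gives $|\nabla\varphi|^2\le C^d\Delta_f/r^2$. With Lemma A.1 we obtain
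$$\int(f-\varphi)^2dm\le C^d\mathcal E(f),\qquad\mathcal D:=\int\rho^2|\nabla\varphi|^2dm\le\frac{C^d}h\,\mathcal E(f).\tag{A.1}$$

For $x\in\mathbb B$ and $t\in[0,1]$, let
$$\varphi_t(x)=\int\varphi\big(x+t(y-x)\big)\,U(dy).$$
Then $\varphi_0=\varphi$, and $\varphi_1$ is the constant $\bar f:=\int\varphi\,dU$. For $t>0$, the point $x+t(y-x)$ is uniform on a ball of radius $tR$ contained in $\mathbb B\cap B(x,2tR)$. Thus $|\partial_t\varphi_t(x)|$ is at most $2R$ times the average of $|\nabla\varphi|$ over that ball. Put $t_x=\rho(x)/(4R)<1$.

*Step 2: short distances.* By Jensen's inequality,
$$\big(\varphi(x)-\varphi_{t_x}(x)\big)^2\le\frac{\rho(x)^2}4\int_0^1\frac1{\omega_d\,(s\rho(x)/4)^d}\int_{\mathbb B\cap B(x,s\rho(x)/2)}|\nabla\varphi(y)|^2\,dy\,ds.$$
In the inner integral, $\frac23\rho(y)\le\rho(x)\le2\rho(y)$. For fixed $y$ and $s$, the points $x$ that contribute therefore lie in $B(y,s\rho(y))$. Integrating against $m(dx)$ and using Fubini's theorem gives
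$$\int\big(\varphi(x)-\varphi_{t_x}(x)\big)^2\,m(dx)\le C^d\mathcal D.\tag{A.2}$$

*Step 3: long distances.* Fix $x\in\mathbb B$ and put $\sigma(y)=\max\{\rho(x)/4,\ |y-x|/2\}$. Integrating first in $t$,
$$|\varphi_{t_x}(x)-\bar f|\le\int_{t_x}^1\frac{2R}{\omega_d(tR)^d}\int_{\mathbb B\cap B(x,2tR)}|\nabla\varphi(y)|\,dy\,dt\le\frac2{d-1}\int_{\mathbb B}\frac{|\nabla\varphi(y)|}{\sigma(y)^{d-1}}\,\frac{dy}{\omega_d}.$$
Since $\rho$ is $1$-Lipschitz, $\rho(y)\le6\sigma(y)$. As $d\ge2$, this gives $\rho^{d-2}\le6^d\sigma^{d-2}$. Noting that $\mathcal D=\int_{\mathbb B}|\nabla\varphi|^2\rho^{2-d}dy/\omega_d$, we apply the Cauchy–Schwarz inequality and get
$$|\varphi_{t_x}(x)-\bar f|^2\le4\cdot6^d\,\mathcal D\int_{B(x,2R)}\frac{dy}{\omega_d\,\sigma(y)^d}=4\cdot12^d\,\mathcal D\Big(1+d\log\frac{4R}{\rho(x)}\Big)\le C^d\ell\,\mathcal D.\tag{A.3}$$
The last inequality uses $\rho(x)^2\ge\varepsilon/(2L)$.

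Finally, decompose
$$f(x)-\bar f=\big(f(x)-\varphi(x)\big)+\big(\varphi(x)-\varphi_{t_x}(x)\big)+\big(\varphi_{t_x}(x)-\bar f\big).$$
For the first two terms use $w\le b$ together with (A.1) and (A.2). For the third use the pointwise bound (A.3) and $\int w\,dm=z$. ∎

### A.2 Moments of a tour

A tour is governed by the sub-Markov operator $T=\frac12P+(\frac12-p)I$, which is self-adjoint on $L^2(m)$. Put $A=I-T$. The stopping probability was chosen so that $p\,m=\theta U$. Consequently,
$$A1=p,\qquad\langle Af,f\rangle=\tfrac12\mathcal E(f)+\theta\int f^2dU.$$
In particular, $A\ge\inf_{\mathbb B}p>0$, so $A$ is invertible.

The next lemma combines Lemma A.2 with a discrete Feynman–Kac formula (compare Fitzsimmons and Pitman, 1999).

**Lemma A.3.** There is a universal constant $C_0\ge1$ with the following property. Let $w$ be a weight, let $W=\sum_{k\le\tau}w(Y_k)$, and let $\Gamma\ge C_0^dh^{-1}(b+\ell z)$ be positive. Then
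$$\mathbb EW=\frac z\theta,\qquad\mathbb Ee^{W/\Gamma}\le1+\frac{2\,\mathbb EW}\Gamma.\tag{A.4}$$
Consequently, for $a\ge0$ and independent copies $W_1,\dots,W_n$ of $W$,
$$\mathbb EW^2\le2\Gamma\,\mathbb EW,\qquad\mathbb E(W-a\Gamma)_+\le2e^{-a}\,\mathbb EW,\qquad\mathbb P\Big(\sum_{i\le n}W_i>2n\,\mathbb EW+a\Gamma\Big)\le e^{-a}.\tag{A.5}$$

*Proof.* The first identity follows from
$$\mathbb EW=\sum_{k\ge0}\int T^kw\,dU=\theta^{-1}\langle p,A^{-1}w\rangle=\theta^{-1}\langle1,w\rangle.$$

Next apply Lemma A.2 with the weight $p$. It gives $\int(f-\bar f)^2dU\le C^dh^{-1}\ell\,\mathcal E(f)$, and hence $\bar f^{\,2}\le C^dh^{-1}\ell\,\langle Af,f\rangle$. Applying the lemma again with the weight $w$, we get
$$\int wf^2dm\le C^dh^{-1}(b+\ell z)\,\langle Af,f\rangle.$$
Choose $C_0$ so that this implies the operator inequality $A\ge2u$, where $u=w/\Gamma$.

Let $D$ be multiplication by $e^u$. Since $e^{-u}\ge1-u$,
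$$D^{-1}-T\ge A-u\ge A/2.$$
Thus the spectrum of the self-adjoint operator $D^{1/2}TD^{1/2}$ is bounded above by a number less than $1$. This operator preserves positivity, so its norm is also less than $1$. We may therefore sum over the length of the tour:
$$\mathbb Ee^{W/\Gamma}=\sum_{k\ge0}\int D(TD)^kp\,dU=\theta^{-1}\langle p,(D^{-1}-T)^{-1}p\rangle\le\theta^{-1}\langle p,(A-u)^{-1}p\rangle.$$
Since $p=(A-u)1+u$,
$$\langle p,(A-u)^{-1}p\rangle=\theta+\langle u,1\rangle+\langle u,(A-u)^{-1}u\rangle.$$
Moreover, $A-u\ge u$ gives
$$\langle u,(A-u)^{-1}u\rangle=\sup_f\big\{2\langle u,f\rangle-\langle(A-u)f,f\rangle\big\}\le\sup_f\int u\,(2f-f^2)\,dm\le\langle u,1\rangle.$$
As $\langle u,1\rangle=z/\Gamma$, this proves (A.4).

The three bounds in (A.5) follow respectively from $e^s\ge1+s+s^2/2$ for $s\ge0$, from $(s-a)_+\le e^{-a}(e^s-1)$ for $s\ge0$, and from Markov's inequality. ∎

Take $w=1$ and recall that $m(\mathbb B)\ge3^{-d/2}$. Then (A.5) shows that, with probability at least $1-e^{-\Lambda}$, a collection of $n$ tours uses at most
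$$C^d\,m(\mathbb B)\,\big(n+h^{-1}\ell\Lambda\big)\tag{A.6}$$
queries.

### A.3 Proofs for sampling and for convergence towards the global minimum

The pair $(c_j,\varepsilon_j)$ is tuned exactly when $\widehat H\le H^*+\varepsilon_j/2$ at the start of stage $j$. This holds for $j=0$ by Proposition 2.5(1). The next lemma propagates it.

**Lemma A.4.** Condition on the history before stage $j$, and suppose that $(c_j,\varepsilon_j)$ is tuned. With probability at least $1-3e^{-\Lambda}$, all of the following hold.

1. Some tour visits $E=\{x\in\mathbb B:H(x)\le H^*+\varepsilon_j/4\}$.
2. The stage uses at most $C^dh^{-1}\ell\Lambda\,\mathcal N(\varepsilon_j/2)$ queries.
3. In the sampling algorithm, $|\widehat Z-Z|\le(B_j+Z)/8$.

*Proof.* The set $E$ contains $\mathbb B\cap B(x^*,\sqrt{\varepsilon_j/(2L)})$, and $\rho^2\le5\varepsilon_j/(4L)$ on $E$. Proposition 2.5(3) therefore gives $m(E)\ge10^{-d/2}$. Apply Lemma A.3 with $w=\mathbf 1_E$. One tour visits $E$ with probability at least
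$$\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac{h\,m(E)}{2\theta C_0^d\,(1+\ell\,m(E))}\ge\frac1{K\ell}.$$
So all $n_1n_2$ tours miss $E$ with probability at most $e^{-\Lambda}$.

The second claim follows from (A.6) with $n=n_1n_2$.

For the third, take $w=\omega_d\rho^de^{-\beta H}$, so that $z=Z$. Put $t=(H-c_j)/\varepsilon_j$. In every sampling stage $\beta\varepsilon_j\ge d/2$, and hence
$$w=9^dB_j\,t^{d/2}e^{-\beta\varepsilon_jt}\le9^dB_j\,(te^{-t})^{d/2}\le9^dB_j.$$
Lemma A.3 thus applies with
$$\Gamma=K\ell\,(B_j+Z).\tag{A.7}$$
The variable $\theta W$ has mean $Z$ and variance at most $2\theta\Gamma Z\le K\ell(B_j+Z)^2$. By Chebyshev's inequality, a group average deviates from $Z$ by more than $(B_j+Z)/8$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-n_2/8}\le e^{-\Lambda}$. ∎

Call a run *good* if the conclusions of Lemma A.4 hold in every executed stage. The first conclusion makes the next pair tuned. By induction, a run fails to be good with probability at most $3(\ell-1)e^{-\Lambda}$.

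**Proof of Theorem 3.** In a good run, the output has value at most $H^*+\varepsilon_J/4\le H^*+\varepsilon$. There are fewer than $\ell$ stages, and each has $\varepsilon_j\ge\varepsilon/2$. The query bound follows from Lemma A.4(2) and (3.2). ∎

**Proof of Theorem 1.** Whether or not the pair is tuned, $p$ is bounded below on $\mathbb B$ and each tour has a positive chance of acceptance. So the algorithm halts almost surely. Now consider a good run.

*The loop does not stop too early.* If $Z\ge B_j$, then Lemma A.4(3) gives $\widehat Z\ge3B_j/4$, and the loop stops.

The inequality $Z\ge B_j$ holds at $j=J$. Indeed, put $r=\sqrt{\varepsilon_J/L}$ and use $\beta\varepsilon_J\le d$ and $H^*\le c_J+\varepsilon_J$. Proposition 2.5 gives
$$Z\ge e^{-\beta H^*-\beta\varepsilon_J/2}\,\omega_d(r/2)^d\ge(2e^{3/2})^{-d}e^{-\beta c_J}\,\omega_dr^d\ge B_J.$$
So $\widehat Z\ge B_j/2$ at the last stage in all cases. Together with Lemma A.4(3), this yields
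$$B_j\le3Z,\qquad Z/2\le\widehat Z\le3Z/2.\tag{A.8}$$

*The loop does not stop too late.* Suppose that it continues after stage $j$. Then $j<J$, so $\beta\varepsilon_j>d$. Also,
$$Z<B_j\le e^{-\beta H^*}e^{\beta\varepsilon_j}\,v_\beta\,(\beta\varepsilon_j/d)^{d/2}\le e^{-\beta H^*}v_\beta\,e^{3\beta\varepsilon_j/2}.$$
Thus $S_\beta<\frac32\beta\varepsilon_j$, and $\varepsilon_\beta<\frac52\varepsilon_j=5\varepsilon_{j+1}$. Since also $\varepsilon_0\ge\varepsilon_\beta$, every executed stage has $\varepsilon_j\ge\varepsilon_\beta/5$. By (3.2),
$$m(\mathbb B)\le\mathcal N(\varepsilon_j/2)\le10^{d/2}\,\mathcal N(\varepsilon_\beta).\tag{A.9}$$
The loop therefore costs at most $C^dh^{-1}\ell^2\Lambda\,\mathcal N(\varepsilon_\beta)$ queries.

*The output law.* Condition on the history of the loop. By (A.7) and (A.8),
$$\Lambda\Gamma\le\overline W\le6K\ell\Lambda Z.$$
For a Borel set $F\subseteq\mathbb B$, let $W_F=\sum_{k\le\tau}(w\mathbf 1_F)(Y_k)$. By (A.4), $\mathbb EW_F=\pi_\beta(F)\,\mathbb EW$. A fresh tour is accepted and returns a point of $F$ with probability
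$$\chi(F)=\mathbb E\,\frac{W_F}{\max\{W,\overline W\}}\le\pi_\beta(F)\,\frac{\mathbb EW}{\overline W}.$$
On the other hand, (A.5) gives
$$\chi(\mathbb B)=\frac{\mathbb E\min\{W,\overline W\}}{\overline W}\ge(1-2e^{-\Lambda})\,\frac{\mathbb EW}{\overline W}.$$
The conditional output law $\chi/\chi(\mathbb B)$ is therefore at most $\pi_\beta/(1-2e^{-\Lambda})$. Hence it is within $2e^{-\Lambda}$ of $\pi_\beta$ in total variation. Adding the probability that the run is not good,
$$D_{TV}(\nu,\pi_\beta)\le3\ell e^{-\Lambda}\le\delta.$$

*The cost of the final phase.* We have $\chi(\mathbb B)\ge Z/(2\theta\overline W)\ge1/(6K\ell\Lambda)$. With probability at least $1-e^{-\Lambda}$, one of the first $\lceil6K\ell\Lambda^2\rceil$ tours is accepted. By (A.6) and (A.9), these tours use at most $C^dh^{-1}\ell\Lambda^2\,\mathcal N(\varepsilon_\beta)$ queries, except with probability $e^{-\Lambda}$. The total failure probability is again at most $3\ell e^{-\Lambda}\le\delta$. ∎

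**Proof of Corollary 2.** For the first claim, the part of $\mathbb B$ where $H-H^*\ge\Delta$ contributes at most $(LR^2/\Delta)^{d/2}$ to (1.3). The remainder contributes at most
$$\frac k{\omega_d}\int_{B(0,2R)}\Big(\frac L{\varepsilon_\beta+\mu|y|^2/2}\Big)^{d/2}dy\le k\Big(\frac{2L}\mu\Big)^{d/2}\big(1+d\log\sqrt{2\kappa}\big).$$
Here we split the integral at $|y|^2=2\varepsilon_\beta/\mu$ and used $\varepsilon_\beta\ge d/\beta$.

For the second claim, let $V(t)$ be the volume in the statement. Then
$$\mathcal N(\varepsilon)\asymp\int_0^\infty V(t)(t+\varepsilon)^{-d/2-1}dt\asymp\varepsilon^{\alpha-d/2},\qquad Ze^{\beta H^*}=\beta\int_0^\infty V(t)e^{-\beta t}dt\asymp\beta^{-\alpha}.$$
The second estimate gives $\varepsilon_\beta\asymp(\log\beta)/\beta$, and the claim follows from the first.

For the third claim, put $g=\beta(H-H^*)+\max\{S_\beta,0\}$. By the definitions,
$$\mathcal N(\varepsilon_\beta)=\kappa^{d/2}\int(1+g/d)^{-d/2}dU,\qquad\int e^{-g}dU\le\kappa^{-d/2}.$$
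Markov's inequality gives $U(g\le\frac d4\log\kappa)\le\kappa^{-d/4}$. Therefore
$$\mathcal N(\varepsilon_\beta)\le\kappa^{d/4}+\Big(\frac\kappa{1+\frac14\log\kappa}\Big)^{d/2},$$
and the first term is at most the second. For $H\equiv0$ we have $g\equiv\frac d2\log\kappa$. ∎

### A.4 Proofs of the lower bounds

We use the bump functions
$$\psi_r(x)=\begin{cases}r^2/4-|x|^2/2,&|x|\le r/2,\\[2pt](r-|x|)_+^2/2,&|x|>r/2.\end{cases}$$
Each $\psi_r$ is continuously differentiable and supported in $B(0,r)$. Its Hessian has norm at most $1$ wherever it exists, so $\nabla\psi_r$ is $1$-Lipschitz.

**Proof of Theorem 4.** Let $n$ be the claimed bound, and assume $n\ge1$. Use the tuned pair $(H^*-\varepsilon,\varepsilon)$, so that $m(\mathbb B)=\mathcal N(\varepsilon)$.

*Choice of scale.* On $\mathbb B$, the function $\rho$ takes values in $[\sqrt{\varepsilon/L},\sqrt3R]$. At most $\ell$ dyadic intervals cover this range. Hence there is an $r\ge\sqrt{\varepsilon/L}$ such that $E=\{x\in\mathbb B:r\le\rho(x)<2r\}$ has $m(E)\ge\mathcal N(\varepsilon)/\ell$. With $s=60r/\gamma$, we get
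$$\operatorname{vol}(E)\ge\frac{\omega_dr^d\,\mathcal N(\varepsilon)}\ell\ge4n\,\omega_d(3s)^d.\tag{A.10}$$
In particular, $3s<R$.

*A hidden well.* For $\zeta\in E$, define
$$\zeta'=(1-s/R)\,\zeta,\qquad H_\zeta(x)=H(x)-\gamma L\,\psi_{2s}(x-\zeta').$$
Then $B(\zeta',s)\subseteq\mathbb B$ and $|\zeta-\zeta'|\le s$. The function $H_\zeta$ has an $L$-Lipschitz gradient and equals $H$ outside $B(\zeta,3s)$.

Outside $B(\zeta',s)$, we have $H_\zeta\ge H^*-\gamma Ls^2/2$.

Let $y=\zeta'+(1-2r/s)(\zeta-\zeta')$, and let $x\in B(y,r)$. Then $|x-\zeta'|\le s-r$, which gives $\psi_{2s}(x-\zeta')\ge s^2/2+sr/2$. Also $|x-\zeta|\le3r$, which gives $H(x)-H^*\le L\rho(x)^2\le25Lr^2$. Since $\gamma sr/2=30r^2$, we conclude that
$$H_\zeta(x)\le H^*-\frac{\gamma Ls^2}2-5Lr^2\le H^*-1800\,\varepsilon\qquad\text{for }x\in B(y,r).\tag{A.11}$$
Comparing this with the bound outside $B(\zeta',s)$ shows that $H_\zeta$ attains its infimum in $\mathbb B$. So $H_\zeta\in\mathcal F_L$.

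*A valid algorithm must return a point near the well.* By (A.11), every $\varepsilon$-minimizer of $H_\zeta$ lies in $B(\zeta,3s)$.

In the sampling case $\varepsilon=\varepsilon_\beta$, so $\omega_dr^d\ge v_\beta$, and
$$\int_{B(y,r)}e^{-\beta H_\zeta}dx\ge e^{-\beta H^*}v_\beta\,e^{1800\beta\varepsilon_\beta}\ge e^{1800d}Z.$$
The integral of $e^{-\beta H_\zeta}$ over $\mathbb B\setminus B(\zeta,3s)$ is at most $Z$. So the Gibbs distribution of $H_\zeta$ gives that set probability at most $e^{-1800d}$.

In both cases, a valid algorithm run on $H_\zeta$ returns a point outside $B(\zeta,3s)$ with probability less than $3/8$.

*Conclusion.* Suppose that, on $H$, the algorithm halts after fewer than $n$ queries with probability greater than $1/2$. Draw $\zeta$ uniformly from $E$, independently of this run.

On the event just described, the queries and the output form at most $n$ points. By (A.10), they all avoid $B(\zeta,3s)$ with conditional probability at least $3/4$. When they do, the run on $H_\zeta$ with the same random seed is identical, even if higher derivatives are reported. Hence, for some $\zeta$, the output on $H_\zeta$ lies outside $B(\zeta,3s)$ with probability greater than $3/8$. This contradicts validity. ∎

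**Proof of Proposition 5.** Let $n=\lceil1.411^d\rceil$ and $Q=\lfloor1.412^d\rfloor$. We use the standard fact that a spherical cap of fixed angular radius $\alpha<\pi/2$ has normalized measure $(\sin\alpha)^{d+o(d)}$.

*The flat landscape is expensive.* For $\zeta$ uniform on $\mathbb B$, the function $-4\psi_{1.001}(\cdot-\zeta)$ belongs to $\mathcal F_4$ and has minimum below $-1$. Its support contains a given point with probability at most $(1.001/\sqrt2)^d=o(1/Q)$. By the coupling used above, a valid optimizer run on the zero function makes more than $Q$ queries with probability at least $2/3-o(1)$.

*Hidden bumps.* Draw $x_1,\dots,x_n$ independently and uniformly from the unit sphere, and put
$$H=2\sum_{i\le n}\psi_{0.1}(\cdot-x_i).$$
Define $\alpha$ by $\cos\alpha=1.995/(2\sqrt2)$, so that $1/\sin\alpha<1.4108$. With probability $1-o(1)$, the following three events all occur.

1. The supports of the bumps are disjoint. This holds because $n^2\,0.2^{d+o(d)}\to0$.
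2. The first $Q$ queries that the algorithm makes on the zero function avoid all the supports. This holds because $Qn\,0.2^{d+o(d)}\to0$.
3. The caps of angular radius $\alpha$ around the $x_i$ cover the sphere. To see this, fix $\alpha'<\alpha$ with $1/\sin\alpha'<1.411$, and take an $(\alpha-\alpha')$-net of size $e^{O(d)}$. Each net point is farther than $\alpha'$ from every $x_i$ with probability $\exp(-e^{\Omega(d)})$.

Hence some fixed configuration satisfies the first and third properties and forces more than $Q$ queries with probability at least $1/2$. For this configuration, $H\in\mathcal F_2$.

*A short certificate.* Let $x$ and $y$ be critical points of a function $\widetilde H\in\mathcal F_4$. At distance $t$ from $x$ along the segment joining them, $|\nabla\widetilde H|\le4\min\{t,|x-y|-t\}$. Integrating gives $|\widetilde H(x)-\widetilde H(y)|\le|x-y|^2$.

The ball $B(x_i,\sqrt{1.005})$ contains the origin and every point of $\partial\mathbb B$ within angle $\alpha$ of $x_i$. By convexity and the third property, these balls cover $\mathbb B$.

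Now query the origin and $x_1,\dots,x_n$. Suppose that the answers agree with those of $H$. Then $\widetilde H(0)=0$, and each $x_i$ is a critical point of value $0.005$. The minimizer of $\widetilde H$ lies in one of the balls, so $\min\widetilde H\ge0.005-1.005=-1$. The origin is therefore an $\varepsilon$-minimizer, and we return it. If the answers differ, return the best point of a $\sqrt{2\varepsilon/L}$-net of $\mathbb B$. This optimizer is valid, and it makes $n+1$ queries on $H$. ∎

## Appendix B. Table of commonly used notations

| Notation | Description |
|---|---|
| $\mathbb B$, $U$, $\omega_d$ | ball of radius $R$, its uniform distribution, volume of the unit ball |
| $\mathcal F_L$ | $L$-smooth functions with a global minimizer in $\mathbb B$ |
| $\pi_\beta$, $Z$ | Gibbs distribution on $\mathbb B$ and its normalizing constant |
| $\kappa$ | $\beta LR^2/d$ |
| $G_c$ | modified landscape $\frac d2\log(H-c)$ |
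| $\rho$, $m$ | local length scale and unnormalized modified Gibbs measure |
| $\mathcal N(\varepsilon)$ | partition function of the modified landscape, see (1.3) |
| $S_\beta$, $\varepsilon_\beta$ | entropy and energy scale for sampling, see (3.1) |
| $P$, $\mathcal E$, $h$ | modified LMC kernel, its Dirichlet form, its step parameter |
| $p$, $\theta$, $W$ | stopping probability, its normalization, weight of a tour |
| $\ell$, $\Lambda$ | $J+2$ and $\log(6\ell/\delta)$ |
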